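# The Dantzig–Wolfe bound and branch-and-price for the random generalised assignment problem

Claude

*Autonomous unpublished manuscript*

We study the generalised assignment problem with $n$ jobs, $m$ machines, independent uniform $[0,1]$ coefficients and equal capacities $\beta n/m$, where $0<\beta<\frac12$ is fixed, $m\to\infty$ and $m\le n/(\log n)^3$. We determine the integrality gap asymptotically, and show that with high probability the Dantzig–Wolfe bound closes a fraction $\frac14+o(1)$ of it. To close any larger fixed fraction, every branch-and-price tree which branches on the assignment variables needs $(n/m)^{\Omega(m)}$ nodes. This remains true if it is given all cuts implied by any small enough constant fraction of the capacity constraints.

*Key words:* Probabilistic analysis, generalised assignment, Dantzig–Wolfe decomposition, branch-and-price.

## 1. Introduction

The *generalised assignment problem* with equal capacities is:

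$$\begin{aligned}\text{Maximise}\quad & z=\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\ \text{subject to}\quad&\sum_{j=1}^n a_{ij}x_{ij}\le b,\quad i=1,\dots,m,\\ &\sum_{i=1}^m x_{ij}=1,\quad j=1,\dots,n,\qquad x_{ij}\in\{0,1\}.\end{aligned}\tag{1}$$

We take the profits $c_{ij}$ and weights $a_{ij}$ to be independent and uniform in $[0,1]$. Let $z_{IP}$ and $z_{LP}$ be the values of (1) and of its linear programming (LP) relaxation. For fixed $m$, Dyer and Frieze [7] proved that, with any fixed probability of failure, $z_{LP}-z_{IP}=O((\log n)^2/n)$ and branch-and-bound finds a proven optimum in polynomial time. They observed that their time bound ceases to be polynomial when $m$ grows.

One might hope that a better relaxation would remove this difficulty. The standard exact methods replace each capacity constraint by the convex hull of its zero-one solutions. This gives the *Dantzig–Wolfe bound* $z_{DW}$, which underlies the Lagrangian method of Fisher, Jaikumar and Van Wassenhove [8] and the branch-and-price algorithm of Savelsbergh [15]. We determine how much this bound gains, and show that any further gain is exponentially expensive.

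Throughout, $K=n/m$ and

$$b=\beta K,\qquad 0<\beta<\tfrac12\text{ fixed},\qquad m\to\infty,\qquad K\ge(\log n)^3. \tag{2}$$

The growth of $m$ may be arbitrarily slow. (For $\beta>\frac12$ the capacities do not bind.) Logarithms are natural, and *whp* means with probability tending to 1. Put

$$h=\log K,\qquad \Gamma=\frac{3h^2}{2\pi^2 b}.$$

**Theorem 1.** *Under* (2), *whp* $z_{LP}-z_{IP}=(1+o(1))\Gamma$.

**Theorem 2.** *Under* (2), *whp* $z_{LP}-z_{DW}=(\frac14+o(1))\Gamma$.

Our lower bound on tree size allows much stronger relaxations. For a set $S$ of machines, let $P_S$ be the convex hull of the zero-one assignments which respect the capacities in $S$. The *level $s$ relaxation* is $\bigcap_{|S|\le s}P_S$; compare [12]. Level 1 gives $z_{DW}$ and level $m$ gives $z_{IP}$. A *tree* branches at each internal node on some $x_{ij}$, chosen with full knowledge of the data. It *proves the bound $U$ at level $s$* if, at every leaf, the level $s$ relaxation with the variables fixed there is empty or has value at most $U$.

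**Theorem 3.** *Assume* (2), *and fix $g>\frac14$. There is $c=c(\beta,g)>0$ such that whp every tree proving the bound $z_{LP}-g\Gamma$ at a level $s\le cm$ has at least $K^{cm}$ leaves. On the other hand, whp some tree with at most $K^{(1+o(1))m}$ nodes proves the bound $z_{IP}$ using the LP relaxation alone.*

Taking $g=\frac12$, we see that branch-and-price with variable branching needs superpolynomially many nodes to prove optimality, throughout the range (2).

The fraction $\frac14$ has a simple explanation. Each machine must be filled to within about $1/K$, so it needs about $K$ cheap alternatives from which to choose. Moving a job affects two machines. In an integer solution this freedom can be spent only once, whereas in the relaxation both machines can spend it. So the relaxation needs half the entropy, and cost is quadratic in entropy.

The probabilistic study of such gaps began with Lueker [13] and Goldberg and Marchetti-Spaccamela [11]. Dey, Dubey and Molinaro [5] and Borst, Dadush and Mikulincer [3] give upper bounds on tree size for dense random programs. The closest work on branch-and-price is that of Dey, Molinaro and Xu [6], who prove a quasi-polynomial upper bound for random two-stage packing programs. Average-case lower bounds for other branch-and-bound schemes are due to Chvátal [4] and Frieze [10].

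We take from [7] the devices of lowering the capacities and conditioning on the optimal basis. Fourier methods for random subset sums appear in [2, 3]. The walk down the tree and the closure operation in Section 6 follow ideas from proof complexity [1, 14].

Section 2 treats the LP, and Section 3 the graph of its cheap modifications. The theorems are proved in Sections 4, 5 and 6, and Section 7 contains some remarks.

## 2. Linear programming preliminaries

Put $w_{ij}=m(1-c_{ij})$, so that we minimise $W(x)=\sum w_{ij}x_{ij}=m(n-z)$. Write $\ell_i(x)=\sum_j a_{ij}x_{ij}$ for the load on machine $i$.

Consider the LP with capacities $b'=b-\sqrt h$. With probability 1 it is primal and dual non-degenerate. Let $u_i$ be its optimal dual prices, and put

$$v_j=\min_i(w_{ij}+u_ia_{ij}),\qquad r_{ij}=w_{ij}+u_ia_{ij}-v_j.$$

The *excess* of a possibly fractional assignment is

$$\operatorname{ex}(x)=\sum_{i,j}r_{ij}x_{ij}+\sum_iu_i(b-\ell_i(x))=W(x)-\sum_jv_j+b\sum_iu_i. \tag{3}$$

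A job is *split* if its column has more than one basic entry. Let $H_k$ be the set of unsplit jobs on machine $k$. Let $\chi_j=\min_i\Pr(w+u_ia>v_j)$, the probability being over a fresh uniform point $(w,a)$ of $[0,m]\times[0,1]$.

**Lemma 4.** *There are deterministic $u_*=\Theta(1)$ and $\kappa$ such that, writing $u^\pm=u_*\pm K^{-1/4}$ and $\theta_j=\min(1,v_j/u^+)$, whp the LP is feasible and the following hold.*

(a) *$u^-<u_i<u^+$ for all $i$.*

(b) *Every row $k$ has $O(K)$ basic entries, only $o(K)$ jobs of $H_k$ have $v_j>m-1$, and*
$$\sum_{H_k}\theta_j=2b+o(K),\qquad \sum_{H_k}\theta_ja_{kj}=\kappa K+o(K),\qquad \sum_{H_k}\tfrac12\theta_j^2=\kappa K+o(K).$$

(c) *For any fixed interval $J\subseteq[0,1]$, every $H_k$ has $\Theta(|J|K)$ jobs with $\theta_j=1$, $v_j\le m-1$ and $a_{kj}\in J$. The constants depend only on $\beta$.*

(d) *For all but $o(m)$ machines $k$, each interval of length $1/K$ contains $O(h)$ of the weights $a_{kj}$, $j\in H_k$.*

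(e) *$\sum_j(1/\chi_j-1)=o(n)$.*

**Proof.** Let $G(u)$ be the expected weight of the entry minimising $w_i+ua_i$ in a random column. That weight is non-increasing in $u$. For $0\le u<u'\le C$ we have
$$G(u)-G(u')=\Theta(u'-u).$$
Indeed the minimiser changes with probability $O(u'-u)$, since each $w_i$ has density $1/m$. For the lower bound, sum over ordered pairs $(i,k)$ the probability that $a_i\ge\frac34$, $a_k\le\frac14$, $w_i\le1$, $u<(w_k-w_i)/(a_i-a_k)<u'$, and all other $w_l>C+1$.

Also $G(0)=\frac12$. By considering entries with $a_i\le\beta/2$ we get $uG(u)\le u\beta/2+2/\beta+o(1)$ for fixed $u$. Hence $G(u_*)=\beta$ for some $u_*=\Theta(1)$.

By Bernstein's inequality, whp all loads at the uniform price $u^+$ are below $b'$, and all loads at $u^-$ are above $b'$. Maximise the concave dual function $\sum_jv_j-b'\sum_iu_i$ over $[u^-,u^+]^m$. If $u_i=u^+$, machine $i$ attracts only jobs which it attracts at the uniform price $u^+$, so lowering $u_i$ increases the function. Similarly $u_i\ne u^-$. The maximum is thus interior, and hence global. This gives feasibility and (a).

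Let $V_j$ be the minimum in column $j$ at the uniform price $u_*$. At this price, entry $k$ is within $2K^{-1/4}$ of the least other entry with probability $O(K^{-1/4}/m)$. Apart from such jobs, $H_k$ consists of those whose minimiser is $k$. Also $\theta_j=\min(1,V_j/u_*)+o(1)$. Given a value $V_j\le m$, the weight of the minimiser is uniform in $[0,\min(1,V_j/u_*)]$. The three sums in (b) now follow from Chernoff bounds.

A basic entry satisfies $w_{kj}\le u^++\min_{i\ne k}w_{ij}$. This event has probability $O(1/m)$ and is independent of the weights. Further, $v_j>m-1$ requires all $w_{ij}>m-1-u^+$, which has probability $o(1/m)$. Binomial tail bounds give the rest of (b), the upper bound in (c), and (d). For the lower bound in (c), count the jobs with $w_{kj}\in[u^+,u^++1]$, $a_{kj}\in J$ and all other $w_{ij}>2u^++1$.

Finally, let $Q_j$ be the tail function of $w+u^+a$ evaluated at $\min_i(w_{ij}+u^+a_{ij})$. It is distributed as the maximum of $m$ uniform variables. Whp all $Q_j\ge K^{-1/4}$, and then $\chi_j\ge(1-2/m)Q_j$. Since $E(1/Q_j)=m/(m-1)$, Markov's inequality gives (e). □

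We now condition on the optimal basis and the data in its entries, and assume (a)–(e). The nonbasic pairs $(w_{ij},a_{ij})$ are then independent, and each is conditioned only by $r_{ij}>0$.

There are $n+m$ basic entries. So at most $m$ jobs are split, and if row $i$ has $f_i$ basic entries in split columns then $\sum f_i\le2m$.

The LP solution can be rounded, using only basic entries, to an assignment $x^0$ with
$$|\ell_i(x^0)-b'|\le1\quad\text{for all }i.$$
This is the method of [16]. Order the jobs on each machine by decreasing weight. By integrality of network flows, we can round so that the number of jobs taken from every initial segment changes by less than 1. Now sum by parts.

## 3. The graph of cheap moves

Put $\tau=3h/(\pi^2b)$, so that $\Gamma=\tau h/2$. For $T>0$ let $p(r)=1/(1+e^{r/(T\tau)})$. With $\mathrm H$ the binary entropy function,

$$2b\int_0^\infty\log(1+e^{-r/(T\tau)})\,dr=\tfrac12Th,\qquad 2b\int_0^\infty rp(r)\,dr=T^2\Gamma,\qquad 2b\int_0^\infty \mathrm H(p(r))\,dr=Th. \tag{4}$$

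We choose positive constants
$$\varepsilon,\quad 1/C_1,\quad 1/C_0,\quad \rho,\quad \eta,\quad \sigma,\quad \lambda,\quad c_1$$
in this order, each sufficiently small in terms of $\beta$ and its predecessors. Let $D=\lceil C_0h\rceil$. In the constructions $T$ will be $1+\varepsilon$ or $\frac12+\varepsilon$.

Let $j\in H_k$ have $\theta_j\ge1/h$ and $v_j\le m-1$. For $i\ne k$, the pair $(r_{ij},a_{ij})$ has constant density at least $1/m$ on $(0,h^2/K]\times[0,\theta_j]$. Mark entries in this rectangle independently, so that marked entries have density exactly $1/m$. If $(i,j)$ is the only marked entry in its column, call it an *arc* $e$ from $k$ to $i$. It has *cost* $r_e=r_{ij}$, *head weight* $a_e=a_{ij}$ and *tail weight* $a'_e=a_{kj}$. Put $\theta_e=\theta_j$.

These columns independently contain an arc, with probabilities $(1-o(1))\theta_jh^2/K$. The head, cost and head weight of an arc are independent and uniform on their ranges. So arcs enter and leave each machine at rate $(2+o(1))b$ per unit of cost. Moving a fraction $y_e$ of each job along its arc, starting from $x^0$, gives the loads
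$$\ell_i(y)=\ell_i(x^0)+\sum_{e\text{ into }i}a_ey_e-\sum_{e\text{ out of }i}a'_ey_e.$$
We call $i$ *full* if $b-5/K\le\ell_i(y)\le b-1/K$. We keep only two classes of arcs.

*Main arcs* are those with $r_e\le\varepsilon^{-2}\tau$. Put $p_e=\frac12$ if $r_e\le\varepsilon^2\tau$, and $p_e=p(r_e)$ otherwise. A main arc is a *steering arc* if $r_e\le\varepsilon^2\tau$, $\theta_e=1$ and $a'_e\le\lambda_0$, for a small constant $\lambda_0(\beta)$. Let $A_i$ be the set of steering arcs into $i$.

*Reserve arcs* have $\theta_e=1$ and $0<r_e-\varepsilon^{-2}\tau\le CD/(\lambda K)$. They are of two kinds: *pull arcs*, with $a'_e\le\lambda$, and *push arcs*, with $a'_e\ge\frac12$ and $a_e\le\lambda$. By Lemma 4(c), we can choose $C=C(\beta)$ so that the expected in-degree and out-degree of each kind lie between $8D$ and $O(D)$.

Each machine *owns* $D$ of its incoming pull arcs, chosen without looking at their head weights. It also owns outgoing push arcs with total tail weight within 1 of $D/4$. It is *spoilt*, and owns nothing, if this is impossible, or if it meets more than $C_1h$ main arcs or more than $C_2D$ reserve arcs, where $C_2=C_2(\beta)$ is large. This has probability $O(K^{-9})$. At an unspoilt machine, the reserve arcs owned by others have total weight at most $\lambda C_2D\le\sigma h$.

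By *the graph* we mean all this information except the head weights of main and pull arcs. Given the graph, those weights are independent and uniform on $[0,\theta_e]$. An unspoilt machine $i$ is *normal* if:

(i) $|A_i|$ is at least half its mean, which is $\Theta(\varepsilon^2h)$, and the steering arcs leaving $i$ have total tail weight at most $|A_i|/100$;

(ii) $\left|\sum_{\rm in}p_e\theta_e/2-\sum_{\rm out}p_ea'_e\right|\le\sigma h$, the sums being over main arcs;

(iii) $\sum \mathrm H(p_e)\ge(T-\varepsilon/2)h$ over its incoming main arcs of cost above $\varepsilon^2\tau$, and likewise over the outgoing ones.

**Lemma 5.** *Whp the following hold.*

(a) *Over the main arcs, $\sum r_ep_e\le(T^2+\varepsilon)m\Gamma$ and $\sum r_e=O(\varepsilon^{-4}m\Gamma)$.*

(b) *All but $o(m)$ machines are normal, and none meets more than $b/2$ arcs.*

(c) *Every set of $s\le c_1m$ machines spans at most $\sigma hs/4$ arcs. Hence it can be ordered so that each machine has at most $\sigma h/2$ arcs to its predecessors.*

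**Proof.** Part (a) and normality follow from (4), Lemma 4(b),(c) and Chebyshev's inequality. In particular the two sums in (ii) have means differing by $o(h)$, and variances $O(h)$. The degree bound is a Chernoff bound.

A set of $s$ machines spans at most $C'hs^2/m$ arcs in expectation, for a constant $C'$. So (c) fails with probability at most
$$\sum_{s\le c_1m}(em/s)^s\left(4eC's/(\sigma m)\right)^{\sigma hs/4}=o(1).\qquad\square$$

Later we declare further machines spoilt, each with probability $O(K^{-9})$. Whp at most $m/K^8$ machines are spoilt in all, so there are none if $m<K^8$. If $m\ge K^8$, whp every job has an entry with $a_{ij}\le K^{-3}$ and $w_{ij}\le K^4$. Call the one of least $w_{ij}$ its refuge. Whp no machine is the refuge of more than $2K$ jobs.

Send every job which lies on a spoilt machine in $x^0$, and belongs to no arc, to its refuge. This adds at most $2K^{-2}$ to any load. Spoilt machines are now within capacity for every $y$, and together with the moved jobs they contribute $O(mK^{-3})$ to the excess. Write $x(y)$ for the resulting assignment, which is affine in $y$. If all unspoilt machines are full, then $x(y)$ respects the capacities and

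$$\operatorname{ex}(x(y))\le\sum_e r_ey_e+O(m/K). \tag{5}$$

**Lemma 6.** *Whp the LP relaxation of* (1) *has minimum excess $o(m\Gamma)$.*

**Proof.** Declare a machine spoilt if its own pull arcs have total head weight below $D/4$. Give the pull arcs owned by each unspoilt $i$ a common value $t_i\in[0,8\sqrt h/D]$, and all other arcs the value 0. Given the other $t_k$, the equation $\ell_i=b-1/K$ determines $t_i$ continuously and within the same range. Brouwer's theorem gives a simultaneous solution. By (5) its excess is $O(mh^{3/2}/K)$. □

By (3), it remains to show that the minimum excess is $(1+o(1))m\Gamma$ for Theorem 1, and $(\frac14+o(1))m\Gamma$ for Theorem 2.

## 4. Proof of Theorem 1

We begin with the lower bound. Given $r_{ij}=r$, a nonbasic weight $a_{ij}$ is uniform on an interval of some length $L\le\theta_j+O(r+K^{-1/4})$. The density of $r_{ij}$ at $r$ is at most $L/(m\chi_j)$. By (4) and Lemma 4(b),(e),

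$$E\sum\log(1+e^{-r_{ij}/(T\tau)})\le(1+o(1))Th/2 \tag{6}$$

when the sum is over the nonbasic entries of any one row. For all but $o(m)$ machines $k$, the same holds for the sum over the nonbasic entries in the columns of $H_k$. These sums have variance at most their mean.

Take $T=1$ and add over the rows. Whp
$$\prod_j\sum_ie^{-r_{ij}/\tau}\le2^m\prod_{\rm nonbasic}(1+e^{-r_{ij}/\tau})\le K^{(1/2+o(1))m}.$$
Therefore, for every $g\ge0$,

$$\#\Big\{\text{assignments with }\sum r_{ij}x_{ij}\le gm\Gamma\Big\}\le K^{(g/2+1/2+o(1))m}. \tag{7}$$

Call a nonbasic entry *cheap* if $r_{ij}\le h^3/K$. The expected number of cheap entries with $L<h^{-4}$ is $O(m/h)$. Call a machine *ordinary* if its row has no such entry and $f_i\le\sqrt h/2$. Whp all but $o(m)$ machines are ordinary.

Now condition on all the $r_{ij}$. The basic entries of an ordinary row weigh at most $b-\sqrt h/2$ in total, and each of its cheap weights has density at most $h^4$. So any given set of basic and cheap entries in that row satisfies

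$$\Pr(b-h^3/K\le\text{total weight}\le b)\le h^7/K, \tag{8}$$

independently for different rows.

In a feasible assignment of excess at most $m\Gamma$, all but $O(m/h)$ machines use only basic and cheap entries and have slack at most $h^3/K$. For fixed $g<1$, the expected number of feasible assignments of excess at most $gm\Gamma$ is thus at most
$$K^{(g/2+1/2+o(1))m}\,2^m\,(h^7/K)^{(1-o(1))m}=o(1).$$

For the upper bound we must fill all machines at once, although filling one disturbs others. We therefore need subset sum results in which the target depends on the subset.

We use the two-family theorem of Frankl and Rödl [9]: *there is $\gamma_0>0$ such that, for large $d$ and integer $k\in[d/10,2d/5]$, if $\mathcal F,\mathcal G\subseteq\{0,1\}^d$ and $y\cdot y'\ne k$ for all $y\in\mathcal F$, $y'\in\mathcal G$, then $|\mathcal F||\mathcal G|\le4^de^{-\gamma_0d}$.* Put $\gamma=\min(\gamma_0/4,1/800)$ and $\zeta=\gamma/20$.

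**Lemma 7.** *Let $d$ be large, let $a$ be uniform in $[0,1]^d$, and let $\mathcal T\subseteq\{0,1\}^d\times[d/5,3d/10]$ have measure (counting times Lebesgue) at least $2^de^{-\gamma d}$. With probability at least $1-e^{-\gamma d}$, some $y$ has $(y,a\cdot y)\in\mathcal T$.*

**Proof.** Write $2a=\alpha+U$, with $\alpha\in\{0,1\}^d$ and $U\in[0,1)^d$ independent and uniform. Let $\mathcal T_y$ be the section at $y$. The events $U\cdot y\in2\mathcal T_y+\mathbb Z$, for $y\ne0$, are pairwise independent and have probabilities at least $|\mathcal T_y|/d$. By Chebyshev's inequality at least $2^de^{-\gamma d}/(3d)$ of them occur, except with probability $O(d2^{-d}e^{\gamma d})$.

By the inequalities of Hoeffding and Markov, at most $2^de^{-d/400}$ vectors have $|U\cdot y-d/4|>d/20$, except with probability $2e^{-d/400}$. Discard these. Each remaining $y$ has an integer $k\in[d/10,2d/5]$ with $U\cdot y+k\in2\mathcal T_y$. Some family $\mathcal F$ of at least $2^de^{-2\gamma d}$ vectors shares the same $k$. By the Frankl–Rödl theorem, $\alpha\cdot y=k$ for some $y\in\mathcal F$, except with probability $e^{(2\gamma-\gamma_0)d}$. □

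**Lemma 8.** *Let $A,B$ be disjoint sets, with $d=|A|$ and $N=|A\cup B|$ both $\Theta(h)$. Let the $a_e$ be independent and uniform on $[0,\theta_e]$, where $\theta_e=1$ on $A$ and $1/h\le\theta_e\le1$ on $B$. Let $\nu$ be a measure of mass at most 1 on $\{0,1\}^{A\cup B}$ with*
$$\nu(y)\le e^{\zeta d}2^{-d}/K,\qquad \sum_{y_B}\nu(y_A,y_B)\le e^{\zeta d}2^{-d}.$$
*Suppose each $y$ in its support has $|\sum_Ay_e-d/2|\le\zeta d$, and a fixed target $t(y)$ within $\zeta d$ of $E(a\cdot y)$. Call $y$ a hit if $t(y)-1/K\le a\cdot y\le t(y)$.*

*Then there is a randomised rule which, given $a$, returns a hit or nothing, and which returns each $y$ with overall probability exactly $(1-\xi)\nu(y)$. Here $\xi=e^{-c_0d^2/N}$, for an absolute constant $c_0>0$.*

**Proof.** By the max-flow min-cut theorem, it suffices to show that each subset $Y$ of the support contains a hit with probability at least $(1-\xi)\nu(Y)$.

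Suppose $\nu(Y)\ge e^{-11\zeta d}$, and let $\nu'$ be $\nu$ conditioned on $Y$. Consider the probability density
$$\Phi(y_A,x)=K\sum_{y_B}\nu'(y)\,\mathbf 1\{t(y)-1/K\le x+a_B\cdot y_B\le t(y)\}.$$
Separating equal from distinct pairs $y_B,y'_B$ gives $E\|\Phi\|_2^2\le(1+h)e^{12\zeta d}2^{-d}$. By Hoeffding's inequality, the expected mass of $\Phi$ outside $d/5\le x\le3d/10$ is at most $2e^{-d^2/(400N)}$. So, except with probability $\xi/2$, at least half the mass is in this range and $\|\Phi\|_2^2\le e^{14\zeta d}2^{-d}$. By Cauchy–Schwarz, the support of $\Phi$ in this range then has measure at least $2^de^{-\gamma d}$. Now apply Lemma 7 to $a_A$.

Suppose $\nu(Y)<e^{-11\zeta d}$. The density of $a\cdot y$ is symmetric and unimodal, with support of length at most $N$. Let $k=\sum_Ay_e$ and $s=\zeta d+1$. Requiring these $k$ weights to exceed $2s/k$ raises the mean by $s$. So the density within $s$ of the mean is at least $(1-2s/k)^k/(2N)\ge e^{-5\zeta d}$.

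Thus each $y$ is a hit with probability between $e^{-5\zeta d}/K$ and $1/K$. Two distinct vectors are both hits with probability at most $h/K^2$. The second moment inequality, applied to the $\nu$-measure of the hits in $Y$, gives
$$\Pr(Y\text{ contains a hit})\ge\frac{e^{-10\zeta d}\,\nu(Y)}{h\nu(Y)+e^{\zeta d}2^{-d}}\ge\nu(Y).\qquad\square$$

Take $T=1+\varepsilon$ and condition on the graph. We first describe the distribution which our solution will have, and then construct it.

Let the main variables $y_e$ be independent, with means $p_e$. Write $y_k$ for those entering $k$, and $\pi_k$ for their law. For unspoilt $k$, let $O_k$ be the integer part of $\sum a'_ey_e$ over the main arcs leaving $k$. Let $\mu_k$ be the law of $y_k$ given $\mathbf O=(O_l)$ and $y_{k+1},\dots,y_m$. By the chain rule,
$$\sum_kE\log\frac{\mu_k(y_k)}{\pi_k(y_k)}=\text{entropy of }\mathbf O=O(m\log h).$$
The negative part of each logarithm has expectation at most 1. So, by Markov's and Chebyshev's inequalities, in expectation all but $o(m)$ machines $k$ are normal and satisfy

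$$\begin{gathered}\mu_k(y_k)\le K^\sigma\pi_k(y_k),\qquad \pi_k(y_k)\le2^{-|A_k|}/K,\qquad |O_k-EO_k|\le\sigma h,\\ \Big|\sum_{\rm in}\theta_e(y_e-p_e)\Big|\le\sigma h,\qquad\Big|\sum_{A_k}(y_e-\tfrac12)\Big|\le\sigma h.\end{gathered}\tag{9}$$

Let $\nu_k$ be the restriction of $\mu_k$ to (9) if $k$ is normal, and zero otherwise. Let $\xi_k=o(1)$ be the value of $\xi$ in Lemma 8 for the incoming main arcs of a normal $k$, with $A=A_k$. Let $\xi'\le K^{-9}$ be its value for $d=N=D$.

Given $\mathbf O$, generate *states* $s_m,\dots,s_1$ in this order. A spoilt machine just draws $y_k$ from $\mu_k$. For any other machine there are two cases.

(A) With probability $(1-\xi_k)\nu_k(y_k)$ it takes $y_k$ and no reserve arcs.

(B) With probability $\mu_k(y_k)-(1-\xi_k)\nu_k(y_k)$ it takes $y_k$ and turns to its reserve. It is then declared spoilt with probability $\xi'$. Otherwise it takes all its own push arcs and a uniformly random set of $\lfloor D/2\rfloor$ of its own pull arcs.

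Under this *reference law* the main variables are independent with means $p_e$, and case (B) occurs $o(m)$ times in expectation. So whp $\sum r_ey_e\le(1+4\varepsilon)m\Gamma$. By (5), it now suffices to realise this law with every unspoilt machine full.

Fix $\mathbf O$. The *private data* of machine $k$ are the head weights of its incoming main and pull arcs, together with some independent coins.

*Claim. For every $k$ and every possible $(s_{k+1},\dots,s_m)$, there is a choice of $(s_1,\dots,s_k)$, depending only on the private data of machines $1,\dots,k$, which has the conditional reference law and makes all unspoilt machines among these full.*

This is trivial for $k=0$. For the inductive step, fix the private data of machines $1,\dots,k-1$. Each candidate for $s_k$ determines $s_1,\dots,s_{k-1}$, by induction. It therefore determines the incoming weight needed to bring the load on $k$ to $b-1/K$. Take this as its target.

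The resulting states almost surely agree with $\mathbf O$. So for a candidate in case (A), conditions (ii) and (9) put the target within $4\sigma h\le\zeta|A_k|$ of the expected incoming weight. Apply Lemma 8 to $\nu_k$.

If nothing is returned, draw $y_k$ with probabilities proportional to those in (B), and expose the head weights of the main arcs into $k$. The targets for the pull arcs are then within $(C_1+2)h\le\zeta D/2$ of $D/4$. Apply Lemma 8 to the pull arcs, with $B=\emptyset$. If again nothing is returned, declare $k$ spoilt.

The state $s_k$ so chosen has exactly its reference law, *whatever the private data of the earlier machines*. It is therefore independent of those data. Hence $(s_1,\dots,s_{k-1})$ still has the correct conditional law. This proves the claim, and its case $k=m$ proves the theorem. □

## 5. Proof of Theorem 2

For an unsplit job let $r_j^*$ be the least nonbasic reduced cost in its column. For a set $J$ of jobs put
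$$R_i(J)=\sum_{j\in J}r_{ij}+\sum_{j\in H_i\setminus J}r_j^*.$$
In the level 1 relaxation, row $i$ of $x$ is an average of sets which fit on machine $i$. So, minimising over such sets,

$$\operatorname{ex}(x)\ge\sum_i\min_J\Big\{\tfrac12R_i(J)+u_i\Big(b-\sum_{j\in J}a_{ij}\Big)\Big\}. \tag{10}$$

Apply both forms of (6) with $T=\frac12$. Whp all but $o(m)$ machines are ordinary and have $\sum_Je^{-2R_i(J)/\tau}\le K^{1/2+o(1)}$. Such a machine has at most $K^{g/2+1/2+o(1)}$ sets with $R_i(J)\le g\Gamma/2$. If $g<1$, then by (8) its term in (10) is at least $g\Gamma/4$ with probability $1-o(1)$. All terms are non-negative, so whp $\operatorname{ex}(x)\ge(\frac14-o(1))m\Gamma$.

For the converse take $T=\frac12+\varepsilon$. Each unspoilt machine will have *main type* or *reserve type*. The push arcs owned by machines of reserve type are fixed at 1. Their pull arcs are given $p_e=\frac12$, and these together with the main arcs are the *variable* arcs. All other arcs are fixed at 0.

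For main type, let $X_i$ be the set of main arcs at $i$, and put $\eta_i=\eta$. For reserve type, let $X_i$ be its own pull arcs, redefine $A_i=X_i$, and put $\eta_i=1/20$. Below, $y$ has values in $[0,1]$ on the variable arcs.

**Lemma 9.** *Whp the types can be chosen, with $o(m)$ machines of reserve type and at most $m/K^8$ spoilt, so that each unspoilt $i$ has the following properties.*

(a) *$\sum_{A_i}a_e\ge|A_i|/4$. If $y_e=p_e$ on all but $2\sigma h$ arcs of $X_i$, then $|\ell_i(y)-b|\le\eta_i|A_i|/100$.*

(b) *If $\ell_i(y)=b-3/K$, and $|y_e-p_e|\le\eta_i$ on all but $2\sigma h$ arcs of $X_i$, then the restriction of $y$ to the arcs at $i$ is a convex combination of zero-one vectors which make $i$ full.*

**Proof.** We show two things. First, an unspoilt machine is suitable for reserve type with probability $1-O(K^{-9})$. If it is not, we declare it spoilt. Second, whp all but $o(m)$ machines are suitable for main type, provided they have at most $\sigma h$ arcs to machines of reserve type.

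This suffices. Give reserve type to the unspoilt machines unsuitable for main type, and then repeatedly to any unspoilt machine with more than $\sigma h$ arcs to that type. By Lemma 5(c) the number at most doubles.

Part (a) follows from Hoeffding's inequality and the choice of constants, using (ii) for main type. We note a consequence:

$(*)$ A load error of at most $\eta_i|A_i|/10$ can be corrected by a common shift of at most $\eta_i/2$ on $A_i$, leaving any given $2\sigma h$ arcs unchanged.

For (b), let $F$ consist of the exceptional arcs of $X_i$ and the arcs at $i$ outside $X_i$. Put $A'=A_i\setminus F$. Let $\Pi$ be the projection along the indicator vector of $A'$ onto the hyperplane $\ell_i=b-3/K$. It has bounded Lipschitz constant in the maximum norm. Write $y_F$ as an average of zero-one vectors, and apply $\Pi$ to each resulting vector. By (a) and $(*)$, we are reduced to the case where $y_F$ is zero-one and $|y_e-p_e|\le2\eta_i$ off $F$. Fix these values on $F$.

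Let $\varphi$ be the triangular probability density on either of the windows $[b-5/K,b-4/K]$ and $[b-2/K,b-1/K]$. For a function $f$, let $f_0$ be obtained by restricting its Fourier transform to $[-1,1]$. Note that $|\varphi_0|\le1$.

Let $q$ agree with $y$ on $F$ and have $q_e\in[\frac14,\frac34]$ on $A'$. Let $E_q$ refer to independent zero-one variables with means $q$. For suitable $q$, and an indicator $I$ not depending on $q$, we shall prove

$$E_q[I\varphi(\ell_i)]=E_q\varphi_0(\ell_i)+O(1/h), \tag{11}$$

and also the same with any one further coordinate of $q$ set to 1.

Under $q$ the load has variance $V=\Theta(h)$, and its characteristic function has modulus $e^{-\Omega(V\omega^2)}$ for $|\omega|\le1$. If $\ell_i(q)=b+O(1)$, the central limit theorem and dominated convergence show that the right side of (11) is $(1+o(1))(2\pi V)^{-1/2}$. This is unchanged by setting one coordinate to 1. So reweighting by $I\varphi(\ell_i)$ gives a distribution on vectors with load in the window, whose mean is within $o(1)$ of $q$ in every coordinate.

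*Reserve type.* Take $I=1$. Simultaneously for all $F$ and $q$, the error in (11) is at most
$$K\int_{|\omega|>1}|\hat\varphi(\omega)|\exp\Big(-\tfrac16\sum_{A_i}(1-\cos\omega a_e)\Big)\,d\omega.$$
Since $\int|\hat\varphi|=O(K)$, this has expectation $O(K^2)e^{-\Omega(D)}$. Markov's inequality gives what is required.

*Main type.* Let $B$ be the set of main arcs at $i$ with cost above $\varepsilon^2\tau$. Let $\mu$ be the product law on $B$ with means $p$. For independent $Y,Y'$ with law $\mu$, the other coordinates being held fixed, we require

$$\Pr\big(Y\ne Y',\ |\ell_i(Y)-\ell_i(Y')|\le1/K\big)\le h^2/K. \tag{12}$$

To verify this, condition on the number, directions and costs of the arcs of $B$, with $|B|=O(h)$. Given the other arcs, the weight of an incoming arc has density at most $h$. The job of an outgoing arc is any particular member of $H_i$ with conditional probability $O(1/K)$. So, for a machine as in Lemma 4(d), the left side of (12) has expectation $O(h/K)$. Hence whp all but $o(m)$ machines are normal and satisfy (12). We consider one of these. Its weights on $A_i$ are still unconditioned.

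Let $c_2=\frac14p(\varepsilon^{-2}\tau)$. We consider the vectors given off $F$ by
$$q=p+c_2\delta+t\mathbf 1_{A'},$$
where $\delta$ has entries in $\{0,\pm1\}$, at most $\rho h$ of them non-zero, and $t\in h^{-2}\mathbb Z\cap[-\frac18,\frac18]$. At most $\sigma h$ reserve arcs in $F$ have value 1. So there are $K^{O(\rho\log(1/\rho))}$ choices of $F$, $q$ and the further coordinate, which we now include in $F$. Here and in the rest of this case, implied constants do not depend on $\rho$ or $\sigma$.

Let $I(Y)$ indicate that $\mu(Y_B)\le1/K$ and that $Y$ has at least $|A_i|/10$ ones in $A_i$. On $B$, the law given by $q$ is at most $K^{O(\rho)}\mu$. By (iii), $\mu$ has entropy at least $(1+\varepsilon)h$. So Hoeffding's inequality gives $E_q(1-I)\le K^{-\Omega(1)}$. Define
$$f(x)=E_q\Big[\mathbf 1\{\mu(Y_B)\le1/K\}\,\varphi\big(\ell_i(Y)-a_{A'}\cdot Y_{A'}+x\big)\Big].$$
This does not depend on $a_{A'}$, and $\|f\|_1\le1$. Also $\|f\|_2^2\le K^{O(\rho)}$. To see this, fix the coordinates outside $B$ by convexity and expand the square. Use (12) off the diagonal and $\mu(Y_B)\le1/K$ on it.

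Put $f_1=f-f_0$. Up to $K^{-\Omega(1)}$, the error in (11) is
$$Z=E_q\Big[\mathbf 1\Big\{\sum_{A_i}Y_e\ge|A_i|/10\Big\}f_1(a_{A'}\cdot Y_{A'})\Big].$$
Expand $Z^2$ over pairs $Y,Y'$, and average over $a_{A'}$. Both subset sums have density at most 1, so each pair contributes at most $\|f\|_2^2$.

Except with probability $K^{-\Omega(1)}$, there are $k\ge|A_i|/10$ arcs of $A'$ with $Y_e=1$ and $Y'_e=0$. Averaging over their weights reduces the first factor to at most
$$\int_{|\omega|>1}\Big|\frac{\sin(\omega/2)}{\omega/2}\Big|^kd\omega=K^{-\Omega(1)}.$$
The second factor has mean modulus at most $\|f\|_2$. Hence $EZ^2\le K^{O(\rho)-\Omega(1)}$. For small $\rho$, Chebyshev's inequality gives (11) for all our choices simultaneously, with probability $1-o(1)$.

*Conclusion.* Let $Q$ be the convex hull of the zero-one vectors which agree with $y$ on $F$ and have load in one given window. Then $\Pi Q$ comes within $o(1)$ of every point of the hyperplane which agrees with $y$ on $F$ and is within $4\eta_i$ of $p$ off $F$. For reserve type this is immediate. For main type, the cube of radius $4\eta$ about $p$ lies in the convex hull of the points $p+c_2\delta$. Each of those has the same projection as one of our vectors $q$ with $\ell_i(q)=b+O(1)$.

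Since $y$ is within $2\eta_i$ of $p$, a separating hyperplane argument shows that $y\in\Pi Q$. This holds for both windows. The two preimages of $y$ lie on a line through $y$, on opposite sides of it. This proves (b). □

A *position* consists of zero-one values for some variable arcs, which we call *set*, and a collection of *closed* machines. A closed machine must have all its variable arcs set, and be full. Every other unspoilt machine is *open*, and must meet fewer than $\sigma h$ set arcs.

**Lemma 10.** *Whp, every position with $N$ set arcs extends to a vector $y$ such that $x(y)$ lies in the level $\lfloor c_1m\rfloor$ relaxation and*
$$\operatorname{ex}(x(y))\le(\tfrac14+4\varepsilon)m\Gamma+O(Nh/K).$$

**Proof.** Give each unset arc the value $p_e$. For each open $i$, add a shift $t_i\in[-\eta_i/2,\eta_i/2]$ on the unset arcs of $A_i$. By Lemma 9(a) and (i), whatever the other shifts, the load error at $i$ before its own shift is at most $\eta_i|A_i|/10$. So $(*)$ and Brouwer's theorem give shifts with $\ell_i(y)=b-3/K$ at all open machines. The bound on the excess follows from (5) and Lemma 5(a).

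Let $|S|\le c_1m$, and order the open machines of $S$ as in Lemma 5(c). We round their arcs at random, one machine at a time, preserving the mean $y$. When we reach $i$, at most $2\sigma h$ of its arcs are set or already rounded. Give its other arcs their values in $y$. Restore its load to $b-3/K$ by a further shift on the remaining arcs of $A_i$.

This shift is at most $\eta_i/2$, by $(*)$. It is linear in the deviations of the rounded arcs from $y$, so it has mean zero. Now round the arcs at $i$ by Lemma 9(b). Coordinates which are already 0 or 1 do not change.

Finally round all other arcs independently. We obtain a random zero-one assignment with mean $x(y)$ which respects every capacity in $S$. Thus $x(y)\in P_S$. □

Applying Lemma 10 to the empty position completes the proof of Theorem 2. □

## 6. Proof of Theorem 3

Choose $\varepsilon$ with $\frac14+5\varepsilon<g$, and let $c_3>0$ be small in terms of all earlier constants. Fix an instance satisfying Lemmas 5, 9 and 10. Consider any tree which proves the bound $z_{LP}-g\Gamma$ at a level at most $c_1m$. We walk down from the root, maintaining a position all of whose extensions satisfy the branching decisions made so far.

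Each coordinate of $x(y)$ is a constant, or equals $y_e$ or $1-y_e$ for a variable arc $e$. If the branching variable is determined by the position, we follow the corresponding branch. Otherwise we make a *free choice* of branch, which sets one arc.

We then restore a position as follows. Repeatedly list any open machine having at least $\sigma h$ variable arcs which are set or lead to machines already listed. Suppose there have been $f\le c_3mh$ free choices. Consider the first $k\le c_1m$ machines listed during the whole walk. By Lemma 5(c),
$$\sigma hk\le2f+\sigma hk/4.$$
So at most $3f/(\sigma h)<c_1m/2$ machines are ever listed.

Order the newly listed machines as in Lemma 5(c), and close them in turn. Each has at most $2\sigma h$ set arcs when it is reached. By $(*)$ and Lemma 9(b), its other arcs can be set so that it is full. At the end we again have a position.

The number of set arcs is at most $f+O(h)\cdot3f/(\sigma h)=O(f)$. By Lemma 10, the relaxation at the current node contains a point of excess at most $(\frac14+5\varepsilon)m\Gamma$. The LP optimum has non-negative excess, so this point has value greater than $z_{LP}-g\Gamma$. The node is therefore not a leaf.

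It follows that every sequence of $\lfloor c_3mh\rfloor$ free choices can be carried out. Different sequences lead to disjoint subtrees. So there are at least $2^{\lfloor c_3mh\rfloor}\ge K^{cm}$ leaves, for a suitable $c\le c_1$.

For the upper bound we enumerate by reduced cost, as in [7]. Assign the jobs in order, with fewer than $m$ branchings for each. By (3), a node can be discarded once the reduced costs of its assigned jobs total more than the optimal excess. That excess is $(1+o(1))m\Gamma$. Every surviving partial assignment extends, by basic entries, to one counted in (7) with $g=1+o(1)$. The tree thus has at most $O(mn)K^{(1+o(1))m}=K^{(1+o(1))m}$ nodes. □

## 7. Final remarks

(1) Theorem 2 and Lemma 10 show that every level $1\le s=o(m)$ closes the same fraction $\frac14+o(1)$ of the gap. Joining machines into larger blocks therefore gains nothing to first order until the blocks have size proportional to $m$.

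(2) Theorem 3 does not cover branching on general disjunctions, cuts which combine more than $cm$ capacity constraints, or semidefinite relaxations. We do not know whether any of these can pass one quarter in polynomial size.

(3) The results are asymptotic in both $m$ and $\log K$, and our value of $c$ is small. We make no numerical prediction for instances of moderate size.

(4) Equal capacities make the rate of cheap moves the same at every machine, and the constants in Theorems 1 and 2 rest on this. We have not treated unequal capacities, or the range $m>n/(\log n)^3$.
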